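\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\swf}{\mathsf{sw}^{\mathrm{EF1}}}
\newcommand{\bX}{\mathbf{X}}

\title{The Price of EF1 with Matching-Induced Utilities:\\ Exactly 2 for Binary Weights and $\Theta(n)$ in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vertices of a graph are divided among $n$ agents, and each agent values a bundle by the maximum weight of a matching inside it. Chen, Li, Li and Zhang showed that envy-freeness up to one item (EF1) is compatible with a $1/(4n^2)$ fraction of the optimal social welfare, and with $1/3$ of it when the weights are binary. We show how far these guarantees can be improved.

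For binary weights, the best guarantee is exactly $1/2$ for every $n\ge2$, and it is attained by allocations that are even envy-free up to any item (EFX). In polynomial time we obtain $1/2$ when $n$ is fixed, and $1/2-\epsilon$ for arbitrary $n$ and any fixed $\epsilon>0$. For general weights, an example rules out any guarantee above $1/(n+1)$, and a polynomial-time algorithm achieves $1/(2n-1)$.

Similar limits hold against the weaker benchmark of the best EF1 allocation. It is NP-hard to obtain any constant fraction above $1/2$ of its welfare for binary weights and sufficiently many agents, or above $(2+\sqrt2)/n$ for general weights and any fixed $n\ge4$.
\end{abstract}

\section{Introduction}

Some resources are useful only in pairs. A manager who is assigned a group of workers may have to organize them into two-person crews, and different managers may rate the same crew differently. \citet{CLLZ} model such situations by a graph whose vertices are the resources. Every agent has her own edge weights, and her utility for a bundle is the weight of the best matching that she can form in it. An allocation that is envy-free up to one item (EF1) always exists \citep{LMMS,Budish}, but it may separate all the valuable pairs. How much social welfare must be given up for fairness, and how much of the remainder can an efficient algorithm collect?

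For heterogeneous agents, \citet{CLLZ} leave two gaps. With general weights, their algorithm guarantees a $1/(4n^2)$ fraction of the optimal welfare, while their example only excludes fractions above $1/n$. With binary weights, they guarantee $1/3$ and show that the analysis of their algorithm is tight. They name the improvement of this ratio as an open direction. A recent example of \citet{PVYZ} excludes fractions above $1/2$ for binary weights.

The ratio $1/3$ comes from two separate losses. An edge given to an envious agent can destroy two edges of an optimal matching. In addition, some optimal edges stay unused, because adding them to a bundle would make a poorer agent too envious. Either effect alone can cost half of the welfare. Our main result is that the two losses need never be paid together.

\subsection{A Summary of Results}

We begin with general weights. For every $n\ge2$ we construct instances in which EF1 allocations keep at most a $1/(n+1)+\epsilon$ fraction of the optimal welfare (Theorem~\ref{thm:gen-neg}). This is strictly worse than the fraction $1/n$ that is available for additive utilities. We also give a polynomial-time algorithm with guarantee $1/(2n-1)$ (Theorem~\ref{thm:gen-pos}). The price of EF1 is therefore $\Theta(n)$. For $n=2$, both bounds equal the known value $1/3$.

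We then settle the binary case. Every instance has a complete EFX allocation with half of the optimal welfare, and this is best possible for every $n\ge 2$, even for EF1 (Theorem~\ref{thm:half}). The proof is a local search that runs in polynomial time for fixed $n$ and in subexponential time in general. For arbitrary $n$ and any fixed $\epsilon>0$, a refinement obtains $1/2-\epsilon$ in polynomial time (Theorem~\ref{thm:poly}).

Finally, one might hope for algorithms that do much better on instances that admit a good EF1 allocation. We rule this out unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}). For binary weights and sufficiently many agents, it is NP-hard to tell whether EF1 costs almost nothing or almost half of the welfare. Hence $1/2$ is also the approximation threshold for maximizing welfare subject to EF1. For general weights and any fixed $n\ge4$, the best polynomial-time ratio lies between $1/(2n-1)$ and $(2+\sqrt2)/n$.

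\subsection{Related Works}

{\em Price of Fairness.}
For normalized additive utilities, the price of EF1 is $\Theta(\sqrt n)$ \citep{BLMS,BBS}. Without normalization, which is our setting, it is exactly $n$ \citep{BLLST}. \citet{BBS} also treat subadditive utilities, and they show that the price is unbounded for supermodular ones. Matching-induced utilities are in general neither subadditive nor supermodular. The hardness of maximizing additive welfare subject to EF1 was studied by \citet{BGJKN} and \citet{BLLST}. For fixed $n$, the latter prove a hardness factor of order $\sqrt n$, whereas our factor for matching-induced utilities is linear in $n$.

{\em Binary Utilities and Complements.}
For matroid rank utilities, leximin allocations are both fair and welfare-optimal \citep{BEF,BCIZ}. Leximin arguments were also used for EFX by \citet{PR}. We use the same order, but only among allocations that are already fair. \citet{BSY} prove that EFX allocations exist whenever all marginal values are $0$ or $1$, and we use their method to allocate leftover vertices.

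Apart from \citet{CLLZ}, the closest work is by \citet{PVYZ}. There, each agent has a list of disjoint sets of complementary items and a matroid rank function on the list. When all sets are pairs, they compute an EFX allocation with $1/3$ of the optimal welfare. They also show that no fraction above $1/2$ is compatible with envy-freeness up to any fixed number of items. Their model allows matroid constraints and ours allows overlapping pairs, so neither contains the other, but their example belongs to both. Their local search for Nash welfare lets an agent take a pair from richer agents, a step that we use as well.

\section{Preliminaries}

Let $G=(V,E)$ be a simple undirected graph and let $N=\{1,\dots,n\}$ be the set of agents. Agent $i$ has a weight function $w_i:E\to\mathbb{R}_{\ge0}$. Her utility $u_i(S)$ for $S\subseteq V$ is the maximum $w_i$-weight of a matching in $G[S]$, which is computable in polynomial time. The weights are {\em binary} if they all lie in $\{0,1\}$. We write $V(M)$ for the set of vertices covered by a matching $M$, and we abbreviate $S\cup\{g\}$ and $S\setminus\{g\}$ by $S+g$ and $S-g$.

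A {\em partial allocation} $\bX=(X_1,\dots,X_n)$ consists of disjoint subsets of $V$. It is an {\em allocation} if the subsets cover $V$. Its social welfare is $\sw(\bX)=\sum_i u_i(X_i)$. Agent $i$ {\em envies} a set $S$ if $u_i(S)>u_i(X_i)$.

\begin{definition}[EF1 and EFX \citep{Budish,CKMPSW}]
A (partial) allocation is {\em EF1} if, for all agents $i,j$ with $X_j\ne\emptyset$, we have $u_i(X_i)\ge u_i(X_j-g)$ for some $g\in X_j$. It is {\em EFX} if the inequality holds for every $g\in X_j$.
\end{definition}

Let $\sw^*$ be the largest welfare of an allocation, and let $\swf$ be the largest welfare of an EF1 allocation. We assume $\sw^*>0$. The {\em price of EF1} of a class of instances is the supremum of $\sw^*/\swf$ over the class.

Throughout, $M^*$ is a fixed maximum-weight matching for the weights $w(e)=\max_i w_i(e)$ that has no edge of weight zero. Thus $\sw^*=w(M^*)$. We fix a partition $M^*=O_1\cup\dots\cup O_n$ such that $w_i(e)=w(e)$ for all $e\in O_i$.

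We use the {\em envy-cycle elimination} procedure of \citet{LMMS}. It rotates bundles along cycles of envy until some bundle is unenvied, adds an item to that bundle, and repeats. In polynomial time, it turns any partial EF1 allocation into an EF1 allocation without lowering any utility.

\section{General Heterogeneous Agents}

We start with the limit on what any algorithm can achieve.

\begin{theorem}\label{thm:gen-neg}
For every $n\ge2$ and $\epsilon>0$, there is an instance with $n$ agents in which $\swf\le(\frac1{n+1}+\epsilon)\cdot\sw^*$.
\end{theorem}
\begin{proof}
Take two cliques, on $\{a_1,\dots,a_{n+1}\}$ and on $\{b_1,\dots,b_{n+1}\}$, and join them by the edges $e_t=a_tb_t$. Agent 1 has weight 1 on every $e_t$. For $s<t$, the edges $a_sa_t$ and $b_sb_t$ have weight $\epsilon$ for agent $\max\{2,t-1\}$. All other weights are zero. Giving everything to agent 1 shows that $\sw^*\ge n+1$.

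Suppose that $X_1$ contains $e_s$ and $e_t$ with $s<t$, and let $j=\max\{2,t-1\}$. If $t\ge4$, every edge that $j$ values meets $e_t$. If $t\le3$, the edges that $j$ values form two triangles, each with at least two vertices in $X_1$. In both cases $u_j(X_j)=0$. However, $X_1$ contains the disjoint edges $a_sa_t$ and $b_sb_t$, so $u_j(X_1-g)>0$ for all $g$, and the allocation is not EF1.

Hence agent 1 has utility at most 1 in every EF1 allocation. The other agents together have at most $(n+1)\epsilon$, and the bound follows.
\end{proof}

This bound is tight up to a factor smaller than 2.

\begin{theorem}\label{thm:gen-pos}
For every instance, Algorithm~\ref{alg:general} computes in polynomial time an EF1 allocation with welfare at least $\sw^*/(2n-1)$.
\end{theorem}

From Algorithm 3 of \citet{CLLZ} we borrow the idea of handing out an edge one endpoint at a time while the other endpoint is reserved. They distribute the best matching of one agent and count only her utility. We distribute $M^*$ and count all utilities. Call a bundle {\em closed} if it is a union of edges of $M^*$, and {\em open} if it is such a union plus one endpoint of another edge of $M^*$.

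\begin{algorithm}[htb]
\caption{EF1 Allocations for General Weights}\label{alg:general}
\begin{algorithmic}[1]
\STATE Let $e^*\in O_i$ be a heaviest edge of $M^*$. Give its endpoints to $i$ and leave the other bundles empty.
\LOOP
\STATE Eliminate envy cycles and choose an unenvied bundle $B$.
\IF{$B$ is open}
\STATE Add the missing endpoint to $B$.
\ELSIF{some edge of $M^*$ has no allocated endpoint}
\STATE Add one endpoint of this edge to $B$.
\ELSE
\STATE Leave the loop.
\ENDIF
\ENDLOOP
\STATE Allocate the remaining vertices by envy-cycle elimination.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:gen-pos}]
The missing endpoint of an open bundle is never added to another bundle during the loop, so the algorithm is well defined. Each round but the last allocates a vertex, and no utility ever decreases.

For a nonempty bundle $B$, let $g_B$ be the vertex added last. Nobody envies $B-g_B$, because this set is either a single vertex or was unenvied when $g_B$ was added. So EF1 is maintained.

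Let $\bX$ be the partial allocation at the end of the loop. Every edge of $M^*$ meets exactly one bundle, and the bundle chosen in the last round is closed and unenvied. For every other nonempty bundle $B$, put the edge of $M^*$ that contains $g_B$ into a set $D$. Then $|D|\le n-1$, and every edge of $M^*\setminus D$ lies inside one of at most $n$ unenvied sets. Therefore $w_i(O_i\setminus D)\le n\cdot u_i(X_i)$ for every $i$. Summing over the agents gives
\[
\sw^*\le n\cdot\sw(\bX)+(n-1)\,w(e^*)\le(2n-1)\cdot\sw(\bX),
\]
since the welfare was already $w(e^*)$ after Step 1. The final step preserves EF1 and does not lower the welfare.
\end{proof}

\section{Binary Weight Functions}

In this section the weights are binary. We write $E_i=\{e:w_i(e)=1\}$, so that $O_i\subseteq E_i$ and $\sw^*=|M^*|$.

\subsection{The Optimal Guarantee}

\begin{theorem}\label{thm:half}
Every instance with binary weights has an EFX allocation with welfare at least $\sw^*/2$. One can be found in time $\min\{(|V|+1)^n,2^{O(\sqrt{|V|})}\}\cdot\mathrm{poly}(n,|V|)$. For every $n\ge2$, the price of EF1 for binary weights is exactly $2$.
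\end{theorem}

We first show that it is enough to find a partial allocation. The argument is that of \citet{BSY}, which builds on \citet{CKMS}. We include it because we need it for an arbitrary starting point.

\begin{lemma}\label{lem:complete}
For binary weights, any partial EFX allocation can be turned in polynomial time into an EFX allocation without lowering any utility.
\end{lemma}
\begin{proof}
Let $g$ be an unallocated vertex. Draw an arc from $j$ to $i$ whenever $u_j(X_i)\ge u_j(X_j)$, and choose $i$ in a strongly connected component that no arc enters. If nobody envies $X_i+g$, add $g$ to $X_i$.

Otherwise, shrink $X_i+g$ to an inclusion-minimal set $S$ that is envied by somebody, say by $j$. Utilities are integers and one vertex changes them by at most 1, so $u_j(X_i)\ge u_j(S)-1\ge u_j(X_j)$. Thus $j$ lies in the component of $i$, and there is a path from $i$ to $j$, possibly of length zero. Give $S$ to $j$, and give every other agent on the path the old bundle of her successor. The rest of $X_i+g$ becomes unallocated. No utility drops, the utility of $j$ rises, and EFX still holds by the minimality of $S$.

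The welfare can rise at most $|V|$ times, and at most $|V|$ vertices are added between two rises.
\end{proof}

\paragraph{Packings.}
A {\em packing} $Y=(Y_1,\dots,Y_n)$ consists of vertex-disjoint matchings $Y_i\subseteq E_i$. The {\em level} of agent $i$ is $y_i=|Y_i|$, which equals $u_i(V(Y_i))$. An edge is {\em free} if $Y$ covers neither of its endpoints. Agent $j$ {\em objects to} agent $i$ if
\[
y_i\ge y_j+2\qquad\text{and}\qquad u_j(V(Y_i))>y_j .
\]
A packing without objections is {\em fair}. The bundles $V(Y_i)$ of a fair packing form a partial EFX allocation. Indeed, if $j$ envies $V(Y_i)$, then $y_i\le y_j+1$, so removing any vertex from $V(Y_i)$ leaves at most $2y_j+1$ vertices.

Let $p_t(Y)$ be the number of agents of level at least $t$. We call $(p_1(Y),p_2(Y),\dots)$ the {\em profile} of $Y$. We write $Z\succ_tY$ if $(p_1(Z),\dots,p_t(Z))$ is lexicographically larger than $(p_1(Y),\dots,p_t(Y))$. Note that $Z\succ_tY$ implies $Z\succ_{t'}Y$ for all $t'\ge t$. We use two operations.
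\begin{itemize}
\item To {\em truncate $Y$ at $t$}, let every agent of level above $t$ keep any $t$ of her edges. This preserves $p_1,\dots,p_t$. The result is fair if no agent of level at most $t-2$ objects in $Y$.
\item Let $F\subseteq E_j$ be a matching inside $V(Y_i)$. When $j$ {\em takes $F$ from $i$}, we add $F$ to $Y_j$ and delete from $Y_i$ the edges that meet $F$.
\end{itemize}

The next lemma is the core of the proof. It says that if a poorest objector is at least three levels below an agent she objects to, then fairness can be restored with a better profile.

\begin{lemma}\label{lem:repair}
Let $s$ be the smallest level of an objecting agent in a packing $Y$. Suppose that an agent $j$ of level $s$ objects to an agent $i$ with $y_i\ge s+3$. Then a fair packing $Z\succ_{s+1}Y$ can be found in polynomial time.
\end{lemma}
\begin{proof}
We use induction on $s$. Let $F\subseteq E_j$ be a matching of $s+1$ edges inside $V(Y_i)$. If $s=0$, let $j$ take $F$ from $i$. Agent $i$ keeps an edge, so $p_1$ increases, and truncating at 1 gives $Z$.

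Now let $s\ge1$ and choose distinct edges $f,f'\in F$. If $s\ge2$, we choose them so that
\begin{equation}\label{eq:two}
f\text{ and }f'\text{ together meet at most }y_i-s\text{ edges of }Y_i .
\end{equation}
Any choice works if $y_i\ge s+4$. If $y_i=s+3$, then $F$ has $2s+2>y_i$ endpoints, so two of them lie in the same edge of $Y_i$. Choosing $f,f'$ to cover these two endpoints, we meet at most three edges of $Y_i$.

Obtain $Y'$ from $Y$ by letting $j$ take $\{f\}$ from $i$. Both agents now have level at least $s+1$, so $Y'\succ_{s+1}Y$. If no agent of level at most $s-1$ objects in $Y'$, truncating $Y'$ at $s+1$ gives $Z$. Otherwise, let $k$ be such an agent. She did not object in $Y$, and only the bundle of $j$ has gained vertices. Hence
\begin{equation}\label{eq:k}
y_k\le s-1\qquad\text{and}\qquad u_k(V(Y_j+f))>y_k .
\end{equation}
We discard $Y'$ and return to $Y$.

{\em Case 1: $s=1$.} By \eqref{eq:k}, we have $y_k=0$, and some edge $h\in E_k$ lies inside $V(Y_j+f)$. If $h=f$, let $k$ take $\{f\}$ from $i$. If $h\ne f$, then $h$ has at most one endpoint in $V(Y_i)$ and is disjoint from $f'$. In this case replace $Y_k$ by $\{h\}$, replace $Y_j$ by $\{f'\}$, and delete the at most three edges of $Y_i$ that meet $h$ or $f'$. Since $y_i\ge4$, either way $i$, $j$ and $k$ all have positive level. So $p_1$ has increased, and truncating at 1 gives $Z$.

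{\em Case 2: $s\ge2$.} Obtain $Y''$ from $Y$ by letting $j$ take $\{f,f'\}$ from $i$. Then $j$ has level $s+2$, and $i$ has level at least $s$ by \eqref{eq:two}. So $Y''$ and $Y$ agree in $p_1,\dots,p_s$. By \eqref{eq:k}, agent $k$ objects to $j$ in $Y''$. Hence the smallest level $r$ of an objecting agent in $Y''$ is at most $s-1$. An agent of level $r$ did not object in $Y$, so she can object only to $j$, whose level is $s+2\ge r+3$. Induction gives a fair packing $Z\succ_{r+1}Y''$. As $r+1\le s$, we also have $Z\succ_{r+1}Y$.

There is at most one recursive call, and it has a smaller value of $s$. So the running time is polynomial.
\end{proof}

Call agent $i$ {\em settled} in $Y$ if the number of free edges of $O_i$ is at most $|Y_i\cap M^*|$. This condition keeps the two losses described in the introduction apart.

\begin{lemma}\label{lem:count}
If every agent is settled in $Y$, then $\sum_iy_i\ge\sw^*/2$.
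\end{lemma}
\begin{proof}
Let $y=\sum_iy_i$ and $r=\sum_i|Y_i\cap M^*|$. An edge of the packing meets one edge of $M^*$ if it belongs to $M^*$, and at most two otherwise. At most $r$ edges of $M^*$ are free. Hence $|M^*|\le r+2(y-r)+r=2y$.
\end{proof}

\begin{lemma}\label{lem:progress}
Let $i$ be an unsettled agent of level $t$ in a packing $Y$, and suppose that no agent of level at most $t-1$ objects. Then in polynomial time we can either
\begin{itemize}
\item[(a)] find a fair packing $Z\succ_{t+1}Y$, or
\item[(b)] replace an edge of $Y_i\setminus M^*$ by a free edge of $O_i$ without creating an objection.
\end{itemize}
\end{lemma}
\begin{proof}
Let $e\in O_i$ be free, and obtain $Y^+$ by adding $e$ to $Y_i$. This preserves $p_1,\dots,p_t$ and increases $p_{t+1}$. In $Y^+$, an agent of level at most $t-1$ can object only to $i$. If none does, truncating $Y^+$ at $t+1$ gives (a). Otherwise, let $s\le t-1$ be the smallest level of an objecting agent in $Y^+$. If $s\le t-2$, then applying Lemma~\ref{lem:repair} to $Y^+$ gives (a).

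It remains to treat $s=t-1$, in which case $t\ge1$. Suppose that $Y_i$ has an edge outside $M^*$, and replace it by $e$. No level changes, and neither does any other bundle. An agent objecting to the new bundle of $i$ would have level at most $t-2$ and would also object in $Y^+$, contrary to $s=t-1$. So we have (b).

Suppose finally that $Y_i\subseteq M^*$. As $i$ is unsettled, $O_i$ has more than $t\ge1$ free edges in $Y$. Add $e$ and a second one to $Y_i$, so that $i$ reaches level $t+2$. In this packing, an objecting agent of smallest level has level at most $t-1$ and objects to $i$. Since $p_1,\dots,p_t$ are the same as in $Y$, Lemma~\ref{lem:repair} gives (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Start with the empty packing. While some agent is unsettled, apply Lemma~\ref{lem:progress} and continue with the resulting packing, which is again fair.

Outcome (a) increases the profile lexicographically. Outcome (b) preserves the profile and increases the number of edges of $M^*$ in the packing, so it occurs at most $|V|$ times in a row. A profile corresponds to a partition of an integer at most $|V|/2$ into at most $n$ parts. There are at most $\min\{(|V|+1)^n,2^{O(\sqrt{|V|})}\}$ such partitions, which gives the running time.

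At the end, the packing is fair and all agents are settled. Lemmas~\ref{lem:count} and~\ref{lem:complete} give the desired allocation.

\paragraph{Tight Example.}
Take a cycle $v_1v_2v_3v_4$ with $E_1=\{v_1v_2,v_3v_4\}$, $E_2=\{v_2v_3,v_4v_1\}$ and $E_i=\emptyset$ for $i\ge3$. This is the instance that \citet[Proposition 2.1]{PVYZ} use to separate EF1 from Pareto optimality. We have $\sw^*=2$, and welfare 2 requires giving all four vertices to agent 1 or all four to agent 2. The other agent then remains envious after any vertex is removed. So $\swf=1$.
\end{proof}

\subsection{Polynomial Time for Arbitrarily Many Agents}

When $n$ is large, the number of profiles is not polynomial. We now remove this obstacle at an arbitrarily small cost in welfare.

\begin{theorem}\label{thm:poly}
For binary weights and every $\epsilon\in(0,1/2)$, Algorithm~\ref{alg:binary} computes an EFX allocation with welfare at least $(1/2-\epsilon)\cdot\sw^*$ in time $|V|^{O(\epsilon^{-1}\log(1/\epsilon))}\cdot\mathrm{poly}(n)$.
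\end{theorem}

We use the lexicographic order only for the lowest levels. At higher levels we tolerate objections during the search, and remove them at the end by discarding a small fraction of the edges.

Let $\delta=\epsilon/2$ and $L=\lceil2/\delta\rceil$. Let $C=O(\delta^{-1}\log(1/\delta))$ be the least integer with $(1+\delta/4)^C\ge8/\delta$. An agent is {\em low} if her level is below $L$, and {\em high} otherwise. Define
\[
\varphi(y)=y^{-C},\qquad\Phi(Y)=\sum_{i\text{ high}}\varphi(y_i).
\]
A packing is {\em admissible} if every objection raised by a low agent goes from level $L-1$ to level $L+1$. Fair packings are admissible, and truncating an admissible packing at $L$ gives a fair one. A {\em move} turns one packing into another by changing only matchings of high agents, so that every changed matching ends with at least $L+1$ edges. A move preserves $p_1,\dots,p_L$.

\begin{lemma}\label{lem:move}
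If a move turns an admissible packing $Y$ into an inadmissible packing $Y'$, then a fair packing $Z\succ_LY$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $s\le L-1$ be the smallest level of an objecting agent in $Y'$. If $s\le L-2$, such an agent did not object in $Y$. So she objects to an agent whose matching has changed, and that agent has level at least $L+1\ge s+3$. If $s=L-1$, inadmissibility means that some agent of level $s$ objects to an agent of level at least $L+2=s+3$. In both cases Lemma~\ref{lem:repair} applies to $Y'$.
\end{proof}

Taking one edge from an agent may cost her two. Taking many edges at once can be cheaper.

\begin{lemma}\label{lem:cluster}
Let $A$ and $F\ne\emptyset$ be matchings with $V(F)\subseteq V(A)$, and let $k\le|F|$. In polynomial time we can find $k$ edges of $F$ that together meet at most $k|A|/|F|+1$ edges of $A$.
\end{lemma}
\begin{proof}
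The components of $A\cup F$ are alternating paths, alternating cycles and common edges. Sort the components that contain an edge of $F$ by their ratio of $A$-edges to $F$-edges, smallest first. Select $F$-edges in this order, consecutively along each component, until $k$ are selected. The fully selected components have a combined ratio of at most $|A|/|F|$. If $k'$ edges are selected from one further component, they meet at most $k'+1\le k'|A|/|F|+1$ edges of $A$.
\end{proof}

\begin{lemma}\label{lem:trim}
Given an admissible packing $Y$, in polynomial time we can find either a fair packing $Z$ with $y_i\le(1+4\delta)|Z_i|$ for all $i$, or a move that decreases $\Phi$ by at least $\delta|V|^{-C}/4$.
\end{lemma}
\begin{proof}
Let $Z$ be a truncation of $Y$ at $L$. While some edge of some $Y_i\setminus Z_i$ can be added to $Z_i$ without creating an objection, add it. The final $Z$ is fair. Write $z_i=|Z_i|$, and call $i$ {\em trimmed} if $z_i<y_i$. A trimmed agent has $z_i\ge L$.

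For each trimmed agent $i$, fix $e_i\in Y_i\setminus Z_i$. Adding $e_i$ to $Z_i$ creates an objection, necessarily to $i$. So there is an agent $j$ with $z_j<z_i$ and a matching of $z_j+1$ edges of $E_j$ inside $V(Z_i+e_i)$. We say that $j$ {\em blocks} $i$.

Suppose that $y_i>(1+4\delta)z_i$ for some $i$, as otherwise we are done. Starting from $i$, pass repeatedly to a blocking agent until an untrimmed agent is reached. Rename the agents of this chain $0,1,\dots,d$, so that $d=i$ and each $\ell<d$ blocks $\ell+1$. Then $z_0<\dots<z_d$, and exactly the agents $1,\dots,d$ of the chain are trimmed.

{\em Choosing the start of the move.}
Some agent $\ell$ of the chain has $z_\ell\ge L$ and $y_\ell\le(1+\delta)z_\ell$. If $z_0\ge L$, agent 0 qualifies. Otherwise agent 0 is low, and she objects to agent 1 in $Y$ because $y_1\ge z_1+1\ge y_0+2$. Admissibility then gives $y_1=L+1$ and $z_1=L$, so agent 1 qualifies.

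Among the agents of the chain with $z_\ell\ge L$, let $b$ minimize $y_\ell-(1+\delta)z_\ell$. The minimum is at most zero, so $b<d$ and
\begin{equation}\label{eq:base}
y_b\le(1+\delta)z_b,\qquad y_\ell\ge y_b+(1+\delta)(\ell-b)\quad\text{for }b\le\ell\le d.
\end{equation}

{\em The move.}
Put $k_\ell=\lfloor\delta(z_\ell+1)\rfloor$. For $b\le\ell<d$, apply Lemma~\ref{lem:cluster} with $A=Z_{\ell+1}+e_{\ell+1}$ and $|F|=z_\ell+1$. It gives $k_\ell$ disjoint edges of $E_\ell$ inside $V(Y_{\ell+1})$. They meet at most $\delta(z_{\ell+1}+1)+1$ edges of $Y_{\ell+1}$, and hence at most $k_{\ell+1}+1$ edges. In $Y$, let all these agents $\ell$ simultaneously take their edges from $\ell+1$. The result is a packing whose levels satisfy
\[
y'_b=y_b+k_b,\qquad y'_\ell\ge y_\ell-1\quad(b<\ell<d),\qquad y'_d\ge y_d-k_d-1 .
\]
Since $\delta z_\ell\ge2$ for $\ell\ge b$, we have $k_b\ge\delta z_b/2\ge\delta y_b/4$ and $k_d+1\le2\delta z_d$. Together with \eqref{eq:base}, this yields
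\begin{equation}\label{eq:ends}
y'_b\ge(1+\delta/4)y_b,\qquad y'_d\ge(1+2\delta)z_d\ge\frac{1+2\delta}{1+\delta}\,y_b\ge(1+\delta/4)y_b .
\end{equation}
In particular, $y'_b,y'_d>L$. For $b<\ell<d$ we have $y'_\ell\ge z_\ell\ge L+1$. So this change is a move.

{\em The change in $\Phi$.}
Let $\xi_h=y_b+(1+\delta)h$. The function $\varphi$ is decreasing and convex. For $\ell=b+h$ with $b<\ell<d$, \eqref{eq:base} therefore gives
\[
\varphi(y'_\ell)-\varphi(y_\ell)\le\varphi(\xi_h-1)-\varphi(\xi_h)\le\frac{\varphi(\xi_{h-1})-\varphi(\xi_h)}{1+\delta}.
\]
These bounds telescope to at most $\varphi(y_b)/(1+\delta)$. Using \eqref{eq:ends} for the agents $b$ and $d$, the total change in $\Phi$ is at most
\[
\varphi(y_b)\Big(-1+\frac1{1+\delta}+2(1+\delta/4)^{-C}\Big)\le\varphi(y_b)\Big(-\frac\delta2+\frac\delta4\Big)\le-\frac\delta4|V|^{-C}.\qedhere
\]
\end{proof}

\begin{algorithm}[htb]
\caption{EFX Allocations for Binary Weights}\label{alg:binary}
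\begin{algorithmic}[1]
\STATE Let $Y$ be the empty packing.
\LOOP
\IF{some low agent is unsettled}
\STATE Update $Y$ by applying Lemma~\ref{lem:progress} to her.
\ELSIF{some high agent $i$ is unsettled}
\STATE Add a free edge of $O_i$ to $Y_i$.
\ELSE
\STATE Apply Lemma~\ref{lem:trim}. If it gives a move, perform the move. If it gives a fair packing, complete that packing by Lemma~\ref{lem:complete} and return the result.
\ENDIF
\STATE If $Y$ is not admissible, replace it by the fair packing from Lemma~\ref{lem:move}.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Every round starts with an admissible packing, in which no agent of level at most $L-2$ objects. So Lemma~\ref{lem:progress} applies to any unsettled low agent, and both of its outcomes are admissible. The other two kinds of updates are moves, so Lemma~\ref{lem:move} applies whenever it is called.

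Let $R$ be the number of edges of $M^*$ held by low agents. Each round but the last does one of the following.
\begin{itemize}
\item It increases $(p_1,\dots,p_L)$ lexicographically.
\item It preserves $(p_1,\dots,p_L)$ and increases $R$.
\item It preserves $(p_1,\dots,p_L,R)$ and decreases $\Phi$ by at least $\delta|V|^{-C-1}/4$.
\end{itemize}
When a free edge is added, the last bound holds because $\varphi(y)-\varphi(y+1)\ge(y+1)^{-C-1}$. The vector $(p_1,\dots,p_L,R)$ takes at most $(|V|+1)^{L+1}$ values, and $0\le\Phi\le|V|$. So there are $|V|^{O(L+C)}$ rounds, each taking polynomial time.

In the last round, all agents are settled. By Lemmas~\ref{lem:complete}, \ref{lem:count} and~\ref{lem:trim}, the output is an EFX allocation with welfare at least
\[
\frac{\sw^*}{2(1+4\delta)}\ge\Big(\frac12-\epsilon\Big)\sw^*.\qedhere
\]
\end{proof}

\section{Approximating the Best EF1 Allocation}

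So far we have compared our allocations with $\sw^*$. We now show that efficient algorithms gain little from being compared with $\swf$ instead.

\begin{theorem}\label{thm:hard}
For every sufficiently small $\epsilon>0$, the following hold.
\begin{itemize}
\item[(i)] For binary weights and every fixed $n$ that is sufficiently large in terms of $\epsilon$, it is NP-hard to distinguish $\swf\ge(1-\epsilon)\sw^*$ from $\swf\le(\frac12+\epsilon)\sw^*$.
\item[(ii)] For general weights and every fixed $n\ge4$, it is NP-hard to distinguish $\swf\ge(1-\frac1{\sqrt2}-\epsilon)\sw^*$ from $\swf\le(\frac1n+\epsilon)\sw^*$.
\end{itemize}
\end{theorem}

We rely on two known results. Let $H$ be a graph with $m$ vertices and independence number $\alpha(H)$, and let $\gamma>0$ be any sufficiently small constant.
\begin{itemize}
\item[(A)] For every integer $q\ge3$, it is NP-hard to distinguish graphs that have an induced $q$-colorable subgraph on at least $(1-\gamma)m$ vertices from graphs with $\alpha(H)\le(1/q^2+\gamma)m$ \citep{DKPS}.
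\item[(B)] It is NP-hard to distinguish $\alpha(H)\ge(1-1/\sqrt2-\gamma)m$ from $\alpha(H)\le\gamma m$. This is a consequence of the 2-to-2 Games Theorem \citep{KMS17,KMS23}.
\end{itemize}
Taking disjoint copies of $H$ preserves all these fractions, so we may assume that $m$ exceeds any given constant.

\paragraph{The Construction.}
Let $U$ be the vertex set of $H$, let $1\le q<n$, and let $0<\eta\le1$. Form $G$ by attaching a new leaf to each vertex of $U$. There are $q$ {\em outer} agents, who have weight 1 on the pendant edges. There are $n-q$ {\em inner} agents, who have weight $\eta$ on the edges of $H$. All other weights are zero. Every edge meets $U$, so $\sw^*=m$.

\begin{lemma}\label{lem:reduction}
If $H$ has $q$ disjoint independent sets of size $a$, then $\swf\ge qa$. Moreover, for every $H$,
\[
\swf\le q\Big(\frac{m}{n-q+1}+\alpha(H)+1\Big)+\frac{\eta m}2 .
\]
\end{lemma}
\begin{proof}
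For the first claim, give each outer agent one of the independent sets together with its leaves. The outer agents value all these bundles at $a$, and the inner agents value them at 0. So nobody is envious, and envy-cycle elimination completes the allocation.

For the second claim, let $\bX$ be an EF1 allocation and put $a_i=|X_i\cap U|$. Consider an outer agent $i$ and an inner agent $j$. The vertices missed by a maximal matching form an independent set. Hence $u_j(X_i-g)\ge\eta(a_i-1-\alpha(H))/2$ for every $g$. Since $u_j(X_j)\le\eta a_j/2$, EF1 implies
\[
a_j\ge a_i-1-\alpha(H).
\]
This inequality is trivially true when $X_i$ is empty, and also for $j=i$. Summing it over the inner agents and $i$ gives $a_i\le m/(n-q+1)+\alpha(H)+1$. Finally, $u_i(X_i)\le a_i$ for every outer agent, and the inner agents together have utility at most $\eta m/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
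For (i), take $q=\lceil4/\epsilon\rceil$, $\eta=1$ and $n\ge q^2+q$. Use (A) with $\gamma\le1/q^2$ and $m\ge q^2$, and replace $H$ by $q$ disjoint copies of itself. In the first case of (A), shifting the colors cyclically from copy to copy makes all color classes equally large. Lemma~\ref{lem:reduction} then gives $\swf\ge(1-\epsilon)\sw^*$. In the second case, it gives
\[
\frac{\swf}{\sw^*}\le\frac q{n-q+1}+\frac2q+\frac qm+\frac12\le\frac12+\frac4q\le\frac12+\epsilon .
\]

For (ii), take $q=1$ and $\eta=\gamma\le\epsilon/3$, and use (B) with $m\ge3/\epsilon$. By Lemma~\ref{lem:reduction}, the ratio $\swf/\sw^*$ is at least $1-1/\sqrt2-\epsilon$ in the first case. In the second case it is at most $1/n+\gamma+1/m+\eta/2\le1/n+\epsilon$.
\end{proof}

\paragraph{Remark.}
As $\epsilon\to0$, the ratios between the two thresholds in (i) and (ii) tend to $1/2$ and to $(2+\sqrt2)/n$, respectively. An algorithm that always finds an EF1 allocation with a larger constant fraction of $\swf$ would distinguish the two cases. This gives the inapproximability bounds stated in the introduction.

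\section{Conclusion and Future Directions}

With binary weights, exactly half of the optimal welfare can be guaranteed under EF1 or EFX, and $1/2$ is also the threshold for approximating the best EF1 allocation. With general weights, both the price of EF1 and the approximation factor are linear in $n$.

Two questions remain open. First, for $n\ge3$ we have located the price of EF1 for general weights only between $n+1$ and $2n-1$. Second, we do not know whether the exact ratio $1/2$ for binary weights can be reached in polynomial time when $n$ is part of the input. It would also be interesting to extend Lemma~\ref{lem:repair} to the matroid constraints and larger sets of complements studied by \citet{PVYZ}.

\end{document}
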